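\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
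\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Generative Adversarial Imitation Learning with Neural Networks:\\ Optimal Sample Complexity without Concentrability\\ or Action Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known global guarantee for generative adversarial imitation learning (GAIL) with two-layer networks assumes that every iterate already covers the expert, and it spends $\eps^{-14}$ transitions to reach accuracy $\eps$. We give a polynomial-time algorithm with alternating updates that needs only the assumption on the transition kernel from that result. The algorithm also tolerates demonstrations that determine the expert's action only up to $K$ candidates, which includes demonstrations with no actions at all. It returns a single $\eps$-optimal policy from $\tO(\eps^{-2})$ demonstrations and $\tO(K\eps^{-4})$ episodes, where the input dimension and the number of actions enter only through logarithms. We prove that both bounds are optimal up to logarithms for every $K\ge2$. For $K=1$ no episodes are needed, and the rate in the number of iterations $T$ improves from $1/\sqrt T$ to $\tO(1/T)$. The main new ingredient is a second discriminator, fitted by a log-optimality criterion, that takes the place of concentrability.
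\end{abstract}

\section{Introduction}
Imitation learning (IL) asks for a good policy when demonstrations of an expert are available but the reward is not. Behavioral cloning \citep{pomerleau} fits the expert's actions by supervised learning, so these actions must be recorded. Apprenticeship learning \citep{abbeel} and generative adversarial imitation learning (GAIL) \citep{ho} instead train the policy against a reward function that tries to tell the learner from the expert. This remains meaningful when the actions are recorded in part or not at all, as with motion capture data \citep{merel}.

\citet{zhang} gave the first global guarantee for GAIL with two-layer neural networks. For an infinite-dimensional class of linear Markov decision processes (MDPs), their Theorem 4.5 bounds the $\cR$-distance from the expert by $\cO(1/\sqrt T)$ plus error terms. The result has three limitations. (i) It assumes concentrability: every iterate must already visit the states and actions that the expert visits. It also assumes anti-concentration of the iterates' distributions and bounds on variances. (ii) Accuracy $\eps$ requires width of order $\eps^{-12}$ and a total of $\eps^{-14}$ transitions. (iii) The demonstrations contain the expert's actions, and the output is a mixture of $T$ policies.

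We address all three limitations and keep only the assumption on the transition kernel. A demonstration in our model reveals the state and narrows the action down to at most $K$ candidates. Thus $K=1$ is the setting of \citet{zhang}, and $K=|\cA|$ is imitation from states alone. For a fixed discount factor and a fixed norm bound on the kernel, we prove the following.
\begin{itemize}
\item A polynomial-time algorithm finds a single policy within $\cR$-distance $\eps$ of an arbitrary expert. It uses $\tO(\eps^{-2})$ demonstrations, $\tO(K\eps^{-4})$ episodes from the initial distribution, and width $\tO(dK\eps^{-2})$, where $d$ is the input dimension (Theorem \ref{th:main}).
\item Every algorithm needs $\Omega(\eps^{-2})$ demonstrations and, for $K\ge2$, $\Omega(K\eps^{-4}/\log(K/\eps))$ episodes. This holds even with a generative model and with $d=\cO(\log(K/\eps))$ (Theorem \ref{th:lower}).
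\item For $K=1$, the last stage of the algorithm suffices by itself. It takes $\tO(1/\eps)$ gradient steps, $\tO(\eps^{-2})$ demonstrations, and no episodes (Proposition \ref{prop:single}).
\end{itemize}
These guarantees concern a new algorithm, not Algorithm 1 of \citet{zhang}. Like theirs, our networks stay close to their initialization. We state the results for linearized networks and transfer them to ReLU networks in Proposition \ref{prop:relu}. For the exact ReLU reward class of \citet{zhang}, our width is $\tO(d\eps^{-6})$. We do not claim that the width or the dependence on the horizon is optimal.

The difficulty is that a critic trained on the learner's data may be badly wrong where the expert goes. The usual remedy, a bonus that dominates the error at every point, costs a factor polynomial in the number of features. We ask only that the bonus dominate the error on average over the demonstrations. Among all bonuses $f$ that are small on the learner's data, we choose the one that maximizes the expert's average of $\log(1+f)$. Its optimality condition is exactly the inequality that the analysis needs, and it holds for all possible errors of the critic at once.

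\vskip4pt
\noindent{\bf Related works.} \citet{chen} analyze GAIL in the $\cR$-distance and prove convergence to stationary points. \citet{guan} prove global convergence under strong concavity in the reward, and \citet{cayci} improve the width and sample bounds of neural actor-critic under a weaker concentrability condition. Concentrability has been removed by optimistic exploration in tabular MDPs \citep{shani}, in linear models \citep{liu,viano24,moulin25a}, and under eluder-type conditions \citep{xu}. \citet{zhou} obtain fast rates for a regularized objective. The closest of these results is that of \citet{moulin25a}, which needs only the expert's reward features and uses $\tO(D^3\eps^{-2})$ interactions with $D$ features. With the $D=\tO(d\eps^{-2})$ features that we use, this would read $\tO(d^3\eps^{-8})$ even if approximation errors were ignored.

Another line of work uses demonstrations to avoid exploration. When actions are visible, \citet{moulin25b} show that $Q^\pi$-realizability makes interaction unnecessary. Their method converges at the rate $1/\sqrt T$, and its sample bound grows with $D$. Proposition \ref{prop:single} is a short combination of their moment-matching argument with the optimizer of \citet{foster}. Other methods use resets to expert states \citep{swamy}, expert transitions with actions \citep{ren}, or queries to the expert \citep{viano26}. For data without actions, \citet{sun} and \citet{song} give polynomial sample bounds that rely on a suitable policy class and on optimization oracles. We know of no earlier polynomial-time guarantee for hidden actions whose sample bounds are free of both coverage coefficients and polynomial factors in the feature dimension.

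Several of our tools are borrowed. Mixing a value estimate with its largest possible value goes back to \citet{brafman}, and we use the form of \citet{cassel} and \citet{moulin25a}. The telescoping analysis of regularized value iteration is due to \citet{moulin23}. \citet{goldwasser} use unlabeled test points to decide where a predictor should abstain, and the log-optimality inequality is classical in portfolio theory \citep{bell}. Our contribution is the way the mixing weight is learned, together with the analysis that makes the resulting rates optimal.

\vskip4pt
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $\langle U,X\rangle=\tr(UX)$ for symmetric matrices, and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants that may change from line to line. The symbol $\tO$ hides powers of logarithms of all parameters, including $|\cA|$.

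\section{Background}
\subsection{Reinforcement Learning}
We consider an MDP with state space $\cS\subseteq\RR^{d_1}$, finite action space $\cA\subseteq\RR^{d_2}$ with $|\cA|\ge2$, transition kernel $P$, initial distribution $\rho$, and discount factor $\gamma\in(0,1)$. Let $d=d_1+d_2$ and $H=(1-\gamma)^{-1}$, and suppose that $\|(s,a)\|\le1$ on $\cS\times\cA$. We write $PV(s,a)=\EE_{s'\sim P(\cdot|s,a)}[V(s')]$. The visitation measure of a policy $\pi$ is
\[
\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP_\pi\bigl((s_t,a_t)\in\cdot\bigr),
\]
and $d_\pi$ is its state marginal. The value of $\pi$ for a reward function $r$ is $J(\pi;r)=\EE_{\nu_\pi}[r]$. A mixed policy draws one of its components before the episode starts, so its visitation measure is the average of theirs. For every bounded $V:\cS\to\RR$ and every policy, mixed or not, telescoping along a trajectory gives
\begin{align}\label{eq:flow}
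J(\pi;r)=(1-\gamma)\,\EE_\rho[V]+\EE_{\nu_\pi}\bigl[r(s,a)+\gamma PV(s,a)-V(s)\bigr].
\end{align}
The learner does not know $P$. It runs episodes that start from $\rho$ and stop at each step with probability $1-\gamma$. An episode has mean length $H$, and its last state-action pair has law $\nu_\pi$.

\subsection{Generative Adversarial Imitation Learning}
Let $\pi_\rE$ be an arbitrary expert policy with visitation measures $\nu_\rE$ and $d_\rE$. An \emph{observation map} is a known function $o$ from $\cS\times\cA$ to the unit ball of $\RR^d$ whose first $d_1$ coordinates equal $s$. For an observation $z=o(s,a)$, we define
\[
\cA(z)=\{a'\in\cA: o(s,a')=z\},\qquad K=\max_z|\cA(z)|.
\]
The identity map has $K=1$, the map $o(s,a)=(s,0)$ has $K=|\cA|$, and erasing some coordinates of the action gives values in between. The learner receives one data set $z_i^\rE=o(s_i,a_i)$, $i=1,\dots,T_\rE$, where the pairs $(s_i,a_i)$ are drawn independently from $\nu_\rE$. We denote the average over this data set by $\hat\EE_\rE$. A function of $z$ is also regarded as a function of $(s,a)$ through $o$.

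Given a class $\cR$ of reward functions of the observation, GAIL minimizes the $\cR$-distance
\[
\DD_\cR(\pi_\rE,\pi)=\max_{r\in\cR}\;J(\pi_\rE;r)-J(\pi;r).
\]
If this is at most $\eps$, then $\pi$ is within $\eps$ of the expert for all rewards in $\cR$ simultaneously.

\section{Algorithm}
\subsection{Parameterization with Neural Networks}
For an even width $m$, let
\[
u_W(x)=\frac1{\sqrt m}\sum_{l=1}^m b_l\max\bigl\{[W]_l^\top x,0\bigr\}.
\]
We use the symmetric initialization that \citet{zhang} also allow. For $l\le m/2$ we draw $[W_0]_l\sim q=N(0,I_d/d)$ and $b_l\sim\mathrm{Unif}\{-1,1\}$ independently, and we set $[W_0]_{l+m/2}=[W_0]_l$ and $b_{l+m/2}=-b_l$. Then $u_{W_0}=0$. With $\vartheta(x;w)=\ind\{w^\top x>0\}\,x$, the gradient at initialization is the vector $\phi(x)\in\RR^{md}$ with blocks
\[
[\phi(x)]_l=m^{-1/2}\,b_l\,\vartheta(x;[W_0]_l).
\]
It satisfies $\|\phi(x)\|\le1$ on the unit ball. The linearized network $\theta^\top\phi(x)$ is $u_{W_0+\theta}(x)$ with the activation pattern held at its initial value. From now on the reward class is
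\[
\cR=\bigl\{r_\beta(s,a)=\beta^\top\phi(o(s,a)):\|\beta\|\le1\bigr\}.
\]
With $\mu_\pi=\EE_{\nu_\pi}[\phi(z)]$ we have $\DD_\cR(\pi,\pi')=\|\mu_\pi-\mu_{\pi'}\|\le2$.

The second discriminator, which we call the \emph{gate}, has a matrix parameter $U\succeq0$. For an observation $z$ with state $s$, let
\[
S(z)=\sum_{a\in\cA(z)}\phi(s,a)\phi(s,a)^\top,\qquad X(z)=I-\bigl(I+S(z)\bigr)^{-1},\qquad f_U(z)=\sqrt{\langle U,X(z)\rangle}.
\]
The function $f_U(z)$ is concave in $U$. Since matrix inversion reverses the semidefinite order,
\begin{align}\label{eq:X}
X(z)\preceq I,\qquad X(z)\preceq S(z),\qquad X(z)\succeq\tfrac12\,\phi(s,a)\phi(s,a)^\top\quad\text{for all }a\in\cA(z).
\end{align}

\subsection{GAIL with Alternating Updates}
Let $T$ be the number of iterations, $N$ the batch size, and $B_P$ the constant in Assumption \ref{asp} below. We set
\begin{align}\label{eq:par}
\iota=\log(2mdNT_\rE),\quad \bar B=2HB_P,\quad R=14\bar B,\quad \alpha=\frac1{R^2\iota},\quad n=\frac{\alpha N}K,\quad \eta=\sqrt{\frac{\log|\cA|}{4H^3T}}.
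\end{align}
Iteration $k$ starts with a policy $\pi_k$, a reward $r_k=r_{\beta_k}$, and a function $Q_k$. We write $\nu_k=\nu_{\pi_k}$, $\mu_k=\mu_{\pi_k}$, $\Gamma_k=\EE_{\nu_k}[X(z)]$, and $V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a)$.

\vskip4pt
\noindent{\bf Gate Step.} Draw $N$ independent observations from $\nu_k$. Let $\hat\Gamma_k$ and $\hat\mu_k$ be the averages of $X(z)$ and $\phi(z)$ over them. Let $U_k$ be a feasible point that solves, within an additive error $1/T_\rE$, the problem
\begin{align}\label{eq:gate}
\max_{U\in\cU_k}\ \hat\EE_\rE\bigl[\log(1+f_U)\bigr],\qquad\text{where }\ \cU_k=\bigl\{U\succeq0:\langle U,I+n\hat\Gamma_k\rangle\le R^2\bigr\}.
\end{align}
The gate is the function $p_k=f_{U_k}/(1+f_{U_k})$, which takes values in $[0,1)$.

\vskip4pt
\noindent{\bf Critic Step.} For $j=1,\dots,N$, run a new episode of $\pi_k$. Let $s_j$ be its last state and $z_j$ the observation of the action chosen there. Instead of that action, play $a_j\sim\mathrm{Unif}(\cA(z_j))$ and observe the next state $s_j'$. For $K=1$ this is plain on-policy sampling. Starting from $\omega(0)=0$, perform the temporal difference (TD) updates with a frozen target,
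\begin{align}\label{eq:td}
\omega(j)=\omega(j-1)+\alpha\bigl(\gamma V_k(s_j')-\omega(j-1)^\top\phi(s_j,a_j)\bigr)\phi(s_j,a_j).
\end{align}
Let $\hat g_k$ be $\omega(N)^\top\phi$ clipped to $[-(2H-1),2H-1]$. It estimates $g_k=\gamma PV_k$. Set
\begin{align}\label{eq:Q}
Q_{k+1}=r_k+(1-p_k)\,\hat g_k+p_k\,(2H-1).
\end{align}
By construction, for all $k$,
\begin{align}\label{eq:bounded}
\|Q_k\|_\infty\le2H,\qquad\|V_k\|_\infty\le2H,\qquad\|g_k\|_\infty\le2\gamma H=2H-2.
\end{align}

\vskip4pt
\noindent{\bf Actor Step.} With $\mathrm{Proj}$ denoting projection onto the unit ball, update
\begin{align}\label{eq:actor}
\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\bigl(\eta Q_{k+1}(s,a)\bigr),\qquad
\beta_{k+1}=\mathrm{Proj}\Bigl\{\beta_k+\frac{\hat\EE_\rE[\phi(z)]-\hat\mu_k}{2\sqrt T}\Bigr\}.
\end{align}

\vskip4pt
\noindent{\bf Output Step.} This step replaces a policy $\pi$, possibly mixed, by one energy-based policy
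\[
\pi_\theta(a|s)\propto\exp\bigl(\theta^\top\psi(s,a)\bigr),\qquad\psi(s,a)=\bigl(\phi(s,a),\phi(o(s,a))\bigr).
\]
When $o$ is the identity, one may take $\psi=\phi$. Given a tolerance $\delta\in(0,1]$, we apply the recursive regularization method of \citet{foster} to
\begin{align}\label{eq:F}
\EE_{\nu_\pi}\bigl[-\log\pi_\theta(a|s)\bigr]+\frac{\delta^2}{4\log|\cA|}\|\theta\|^2.
\end{align}
The method starts at $0$, has target gradient norm $\delta$, and computes each stochastic gradient from $\lceil1/\delta\rceil$ new samples of $\nu_\pi$.

\begin{algorithm}[h]
\caption{Gated GAIL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Demonstrations $\{z_i^\rE\}_{i\le T_\rE}$, iterations $T$, batch size $N$, width $m$, and $B_P$.
\STATE Draw $W_0$ and $b$. Let $\pi_0$ be uniform, $\beta_0=0$, and $Q_0=0$.
\FOR{$k=0,\dots,T-1$}
\STATE Run $N$ episodes of $\pi_k$ and fit the gate $p_k$ by \eqref{eq:gate}.
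\STATE Run $N$ more episodes and form $Q_{k+1}$ by \eqref{eq:td} and \eqref{eq:Q}.
\STATE Form $\pi_{k+1}$ and $\beta_{k+1}$ by \eqref{eq:actor}.
\ENDFOR
\ENSURE The policy $\hat\pi$ given by the output step with $\delta=N^{-1/2}$, applied to the uniform mixture $\bar\pi$ of $\pi_0,\dots,\pi_{T-1}$.
\end{algorithmic}
\end{algorithm}

The expected running time is polynomial in $T,N,T_\rE,m,d,|\cA|,H$, and $B_P$. Only \eqref{eq:gate} needs comment. The substitution $Z=(I+n\hat\Gamma_k)^{1/2}U(I+n\hat\Gamma_k)^{1/2}$ turns $\cU_k$ into $\{Z\succeq0:\tr Z\le R^2\}$. Replacing $f_U$ by $(f_U^2+\upsilon^2)^{1/2}$ with $\upsilon=1/(2T_\rE)$ raises the objective by at most $\upsilon$. The new objective is concave and $\sqrt{md}/(2\upsilon)$-Lipschitz in $Z$, so projected gradient ascent reaches accuracy $\upsilon$ in polynomially many steps.

\section{Main Results}
\subsection{Assumptions}
For $g:\cS\times\cA\to\RR$, let $\|g\|_\cH$ be the least value of $\|v\|_{L_2(q)}$ over all $v:\RR^d\to\RR^d$ such that $g(x)=\int\vartheta(x;w)^\top v(w)\,\rd q(w)$ on $\cS\times\cA$. This is the norm of the neural tangent kernel. We make one assumption.

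\begin{assumption}\label{asp}
There is $B_P\ge1$ such that $\|PV\|_\cH\le B_P\|V\|_\infty$ for all bounded measurable $V:\cS\to\RR$.
\end{assumption}

Assumption 4.2(b) of \citet{zhang} takes $P(s'|x)=\int\vartheta(x;w)^\top\varphi(s';w)\,\rd q(w)$, and the proof of their Lemma B.2 uses it in the form $\sup_w\|\int V(s')\varphi(s';w)\,\rd s'\|\le B_P\|V\|_\infty$. (It is printed with $V=1$, which is equivalent when no coordinate of $\varphi(\cdot\,;w)$ changes sign.) Assumption \ref{asp} weakens this supremum over $w$ to an $L_2(q)$ norm. We use none of their Assumptions 4.1, 4.2(a), and 4.3.

The value functions and distributions met by the algorithm depend on $W_0$. We therefore need an approximation result that is uniform over both functions and inputs.

\begin{proposition}[Uniform Approximation]\label{prop:approx}
Let $\zeta=(C_0\,d\log^3(em)/m)^{1/2}$ for a suitable absolute constant $C_0\ge1$. There is an event $\cE$, determined by the initialization and of probability at least $1-1/m$, on which the following holds. For every $g$ with $\|g\|_\cH<\infty$ there is $w\in\RR^{md}$ with $\|w\|\le2\|g\|_\cH$ and $\|g-w^\top\phi\|_\infty\le\zeta\|g\|_\cH$.
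\end{proposition}
\begin{proof}The proof is in \S\ref{pf:approx}.\end{proof}

\subsection{Global Optimality and Convergence}
We begin with the critic. Its batch is too small to make $\hat g_k$ accurate to order $N^{-1/2}$, but only its bias will matter. Let $\EE_k$ denote expectation over the batch of the $k$-th critic step, given everything that precedes this batch.

\begin{proposition}[Bias of Neural TD]\label{prop:td}
Suppose that Assumption \ref{asp} holds and $\zeta^2\le1/N$. On $\cE$ there is a vector $e_k$, determined by $W_0$, $b$, $\pi_k$, and $V_k$, such that $e_k^\top(I+n\Gamma_k)e_k\le16\bar B^2$ and
\[
\bigl|\EE_k[\hat g_k(s,a)]-g_k(s,a)\bigr|\le2\bigl|e_k^\top\phi(s,a)\bigr|+3\bar BN^{-1/2}\qquad\text{for all }(s,a).
\]
\end{proposition}
\begin{proof}The proof is in \S\ref{pf:td}.\end{proof}

\begin{proposition}[Output Step]\label{prop:single}
Suppose that Assumption \ref{asp} holds. Applied to a policy $\pi$, which may be mixed and may depend on the initialization, the output step takes $\tO(1/\delta)$ gradient steps and $\tO(1/\delta^2)$ samples of $\nu_\pi$. Its result $\hat\pi$ satisfies
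\[
\EE\bigl[\DD_\cR(\pi,\hat\pi)\bigr]\le9HB_P(\delta+\zeta).
\]
\end{proposition}
\begin{proof}The proof is in \S\ref{pf:single}.\end{proof}

If $K=1$, the demonstrations determine samples of $\nu_\rE$, so Proposition \ref{prop:single} applies with $\pi=\pi_\rE$. It gives the error $\tO(HB_P(1/T+\sqrt{d/m}))$ after $T$ gradient steps on $\tO(T^2)$ demonstrations. For $K\ge2$ such samples are not available, and the main theorem is needed.

\begin{theorem}[Global Optimality and Convergence of Gated GAIL]\label{th:main}
Suppose that Assumption \ref{asp} holds and $m\ge C_0Nd\log^3(em)$. For every expert and every observation map, the output of Algorithm \ref{alg} with the parameters \eqref{eq:par} satisfies
\begin{align}\label{eq:main}
\EE\bigl[\DD_\cR(\pi_\rE,\hat\pi)\bigr]\le C\Biggl(\underbrace{H^{3/2}\sqrt{\frac{\log|\cA|}T}}_{\displaystyle\mathrm{(i)}}+\underbrace{H^3B_P^2\sqrt{\frac{K\iota}N}}_{\displaystyle\mathrm{(ii)}}+\underbrace{\frac{H^2B_P^2\,\iota^2}{\sqrt{T_\rE}}}_{\displaystyle\mathrm{(iii)}}\Biggr).
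\end{align}
The expectation is over the initialization, the demonstrations, and the episodes. The algorithm runs $2TN+\tO(N)$ episodes.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:proof}.\end{proof}

Term (i) is the optimization error. Term (ii) is the bias of the critic together with the cost of the gate. Term (iii) is the statistical error of the demonstrations, which are reused in all iterations. Accuracy $\eps$ is reached with
\[
T=\tO(H^3\eps^{-2}),\qquad N=\tO(H^6B_P^4K\eps^{-2}),\qquad T_\rE=\tO(H^4B_P^4\eps^{-2}),\qquad m=\tO(dN).
\]

We next pass to ReLU networks. Let $\cR_B=\{H\,u_W(o(s,a)):\|W-W_0\|\le B\}$. When $o$ is the identity, this is the reward class of \citet{zhang}. For $\kappa>0$, the \emph{ReLU version} of Algorithm \ref{alg} replaces every network $\theta^\top\phi(x)$ by $\kappa\,u_{W_0+\theta/\kappa}(x)$ and uses the gradients of the latter in the parameter updates. The matrices $X(z)$ are unchanged. This is the scaling of \citet{chizat}, and in the output policy $\kappa$ is an inverse temperature.

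\begin{proposition}[ReLU Networks]\label{prop:relu}
\textup{(a)} Every policy $\hat\pi$, which may depend on the initialization, satisfies
\[
\EE\bigl[\DD_{\cR_B}(\pi_\rE,\hat\pi)\bigr]\le HB\,\EE\bigl[\DD_\cR(\pi_\rE,\hat\pi)\bigr]+CH\bigl(B^{4/3}(d/m)^{1/6}+B(d/m)^{1/4}\bigr).
\]
\textup{(b)} Suppose that, as in \citet{zhang}, the measures $P(\cdot|s,a)$ have densities with respect to one $\sigma$-finite measure. Let $\hat\pi$ and $\hat\pi^\kappa$ be the outputs of Algorithm \ref{alg} and of its ReLU version with the same inputs. Then $\EE[\DD_\cR(\pi_\rE,\hat\pi^\kappa)]\to\EE[\DD_\cR(\pi_\rE,\hat\pi)]$ as $\kappa\to\infty$. In particular, \eqref{eq:main} holds for $\hat\pi^\kappa$, with $C$ doubled, for all sufficiently large $\kappa$.
\end{proposition}
\begin{proof}The proof is in \S\ref{pf:relu}.\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{th:lower}
Fix $\gamma\in(0,1)$. There is $c>0$, depending only on $\gamma$, with the following property. For all $K\ge2$ and $\eps\in(0,1)$ with $\eps^2\log(K/\eps)\le c$, there are finite sets $\cS$ and $\cA$ with $|\cA|=K$ and $d=\cO(\log(K/\eps))$ such that the following hold for every width $m$.
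\begin{itemize}
\item[\textup{(a)}] Let $o$ be any observation map. For every learner with $T_\rE\le c\,\eps^{-2}$, even one that knows the MDP, there is an instance satisfying Assumption \ref{asp} with $B_P=4$ on which $\EE[\DD_\cR(\pi_\rE,\hat\pi)]>\eps$.
\item[\textup{(b)}] Let $o(s,a)=(s,0)$. The same conclusion holds for every learner that uses at most $cK\eps^{-4}/\log(K/\eps)$ episodes or calls to a generative model, however many demonstrations it has.
\end{itemize}
\end{theorem}
\begin{proof}The proof is in \S\ref{pf:lower}.\end{proof}

Thus hiding a single bit of the action raises the number of episodes from zero to $\eps^{-4}$, up to logarithms. The instances in part (b) also show that reinforcement learning with a known reward costs $\widetilde\Omega(|\cA|\eps^{-4})$ episodes under Assumption \ref{asp}. When $K\ll|\cA|$, Theorem \ref{th:main} therefore uses fewer episodes than are needed to solve one such problem.

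\section{Proof of Main Results}\label{sec:proof}
We now prove Theorem \ref{th:main}. The condition on the width gives $\zeta^2\le1/N$ and $m\ge N$. We may assume that $n\ge1$, since otherwise term (ii) of \eqref{eq:main} is at least $1/28$ and the claim follows from $\DD_\cR\le2$. We first reduce the problem to the rewards chosen by the algorithm.

\begin{lemma}\label{lem:reward}
We have
\[
\EE\bigl[\DD_\cR(\pi_\rE,\bar\pi)\bigr]\le\frac1T\sum_{k=0}^{T-1}\EE\bigl[J(\pi_\rE;r_k)-J(\pi_k;r_k)\bigr]+\frac3{\sqrt T}+\frac2{\sqrt{T_\rE}}.
\]
\end{lemma}
\begin{proof}The proof is in \S\ref{pf:reward}.\end{proof}

Let $\Delta_k=Q_{k+1}-r_k-g_k$. Apply \eqref{eq:flow} with $V=V_k$ to both $\pi_\rE$ and $\pi_k$, and use $\EE_{\nu_k}[V_k]=\EE_{\nu_k}[Q_k]$. This gives
\begin{align}\label{eq:dec}
J(\pi_\rE;r_k)-J(\pi_k;r_k)=\underbrace{\EE_{\nu_\rE}[Q_{k+1}-V_k]+\EE_{\nu_k}[Q_k-Q_{k+1}]}_{\displaystyle\mathrm{(i)}}+\underbrace{\EE_{\nu_k}[\Delta_k]-\EE_{\nu_\rE}[\Delta_k]}_{\displaystyle\mathrm{(ii)}}.
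\end{align}

\vskip4pt
\noindent{\bf Upper bound of term (i) in \eqref{eq:dec}.} This term telescopes, whatever the quality of the critic.

\begin{lemma}\label{lem:actor}
The sum of term \textup{(i)} in \eqref{eq:dec} over $k=0,\dots,T-1$ is at most $4H^{3/2}\sqrt{T\log|\cA|}+4H$.
\end{lemma}
\begin{proof}The proof is in \S\ref{pf:actor}.\end{proof}

\noindent{\bf Upper bound of term (ii) in \eqref{eq:dec}.} Define
\[
h_{U,U'}=\frac{f_{U'}-f_U}{1+f_U},\qquad\Xi=\sup_{U,U'}\Bigl(\EE_{\nu_\rE}[h_{U,U'}]-\hat\EE_\rE[h_{U,U'}]\Bigr)\ge0,
\]
where $U$ and $U'$ range over the positive semidefinite matrices of trace at most $R^2$. This set contains every $\cU_k$, and on it $0\le f_U\le R$ by \eqref{eq:X}. Let $\cE_k$ be the event that
\[
\tfrac12(I+n\Gamma_k)\preceq I+n\hat\Gamma_k\preceq\tfrac32(I+n\Gamma_k).
\]

\begin{lemma}\label{lem:conc}
We have $\PP(\cE_k)\ge1-1/N$ and $\EE[\Xi]\le CR^2\iota^2/\sqrt{T_\rE}$.
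\end{lemma}
\begin{proof}The proof is in \S\ref{pf:conc}.\end{proof}

The next lemma replaces concentrability. It says that, on average over the expert, the gate pays for whatever error it lets through.

\begin{lemma}[Gate Inequality]\label{lem:gate}
Every $U'\in\cU_k$ satisfies
\[
\EE_{\nu_\rE}\bigl[(1-p_k)f_{U'}-p_k\bigr]\le\Xi+2R/\sqrt{T_\rE}.
\]
\end{lemma}
\begin{proof}
The integrand equals $h=h_{U_k,U'}$, which takes values in $[-1,R]$. For $t\in(0,1/2]$, the matrix $U^t=(1-t)U_k+tU'$ belongs to $\cU_k$. Concavity gives $1+f_{U^t}\ge(1+f_{U_k})(1+th)$. By the choice of $U_k$ and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
1/T_\rE\ge\hat\EE_\rE\bigl[\log(1+th)\bigr]\ge t\,\hat\EE_\rE[h]-t^2R^2.
\]
Taking $t=1/(R\sqrt{T_\rE})$ gives $\hat\EE_\rE[h]\le2R/\sqrt{T_\rE}$. The definition of $\Xi$ completes the proof.
\end{proof}

Suppose that $\cE\cap\cE_k$ holds. This event, the gate $p_k$, and $\Xi$ are all determined before the batch of the $k$-th critic step is drawn. Let $U'=8e_ke_k^\top$, with $e_k$ from Proposition \ref{prop:td}. Then
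\[
\langle U',I+n\hat\Gamma_k\rangle\le12\,e_k^\top(I+n\Gamma_k)e_k\le192\bar B^2\le R^2,
\]
so $U'\in\cU_k$. By \eqref{eq:X} we have $2|e_k^\top\phi(s,a)|\le f_{U'}(o(s,a))$ for all $(s,a)$. Hence $|\EE_k[\hat g_k]-g_k|\le f_{U'}+\eps_0$ pointwise, where $\eps_0=3\bar BN^{-1/2}$. By \eqref{eq:Q},
\[
\EE_k[\Delta_k]=(1-p_k)\bigl(\EE_k[\hat g_k]-g_k\bigr)+p_k\,(2H-1-g_k).
\]
The last factor lies in $[1,4H]$ by \eqref{eq:bounded}, and $p_k\le f_{U_k}$. Therefore, pointwise,
\begin{align}\label{eq:sandwich}
p_k-(1-p_k)f_{U'}-\eps_0\le\EE_k[\Delta_k]\le f_{U'}+4Hf_{U_k}+\eps_0.
\end{align}
On $\cE_k$, every $U\in\cU_k$ satisfies $\EE_{\nu_k}[f_U]\le\langle U,\Gamma_k\rangle^{1/2}\le R\sqrt{2/n}$. We integrate the upper bound in \eqref{eq:sandwich} against $\nu_k$. We integrate the lower bound against $\nu_\rE$ and apply Lemma \ref{lem:gate}. The result is
\[
\EE_k\bigl[\EE_{\nu_k}[\Delta_k]-\EE_{\nu_\rE}[\Delta_k]\bigr]\le5HR\sqrt{2/n}+\Xi+2R/\sqrt{T_\rE}+2\eps_0.
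\]
The complement of $\cE\cap\cE_k$ has probability at most $2/N$, and $\|\Delta_k\|_\infty\le4H$ always. Since $n=N/(KR^2\iota)$, Lemma \ref{lem:conc} yields
\begin{align}\label{eq:ii}
\EE\bigl[\EE_{\nu_k}[\Delta_k]-\EE_{\nu_\rE}[\Delta_k]\bigr]\le CHR^2\sqrt{K\iota/N}+CR^2\iota^2/\sqrt{T_\rE}.
\end{align}

Now insert Lemma \ref{lem:actor} and \eqref{eq:ii} into \eqref{eq:dec}, and apply Lemma \ref{lem:reward}. As $R=28HB_P$, this proves \eqref{eq:main} for $\bar\pi$. By the triangle inequality and Proposition \ref{prop:single}, passing from $\bar\pi$ to $\hat\pi$ adds at most $18HB_PN^{-1/2}$ and takes $\tO(N)$ episodes. This proves Theorem \ref{th:main}.\hfill$\square$

\appendix
\section{Neural Networks}
\subsection{Proof of Proposition \ref{prop:approx}}\label{pf:approx}
\citet{bach} proves a related statement in $L_2$ of a fixed measure. For the supremum norm we use the following special case of Theorem 1 of \citet{srebro}, obtained by taking the squared loss. Let $\cG$ be a class of functions with values in $[-1,1]$ whose Rademacher complexity on any $m'$ points is at most $\mathfrak R$. Then, with probability at least $1-\delta$ over $m'$ independent samples $w_l\sim q$, every $G\in\cG$ satisfies
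\[
\|G\|_{L_2(q)}^2\le\frac2{m'}\sum_{l\le m'}G(w_l)^2+C\Bigl(\mathfrak R^2\log^3(em')+\frac{\log(1/\delta)}{m'}\Bigr).
\]
\begin{proof}
Let $\cG$ consist of the finite sums $w\mapsto\sum_ic_i\ind\{w^\top x_i>0\}$ with $\|c\|_1\le1$. Homogeneous halfspaces have VC dimension $d$, and taking the absolute convex hull changes the Rademacher bound only by a constant factor. Hence $\mathfrak R\le C\sqrt{d/m'}$. Take $m'=m/2$, $w_l=[W_0]_l$, and $\delta=1/m$, and let $\cE$ be the resulting event. For large $C_0$, the additive term above is at most $\zeta^2$.

Fix finitely many points $x_i\in\cS\times\cA$ and a vector $c$ with $\|c\|_1\le1$. Let $G(w)=\sum_ic_i\vartheta(x_i;w)\in\RR^d$. The $j$-th coordinate of $G$ lies in $t_j\cG$, where $t_j=\sum_i|c_i||x_{ij}|$. The triangle inequality gives $\sum_jt_j^2\le1$. Summing over the coordinates, we obtain on $\cE$ that
\[
\|G\|_{L_2(q)}^2\le\frac2{m'}\sum_{l\le m'}\|G(w_l)\|^2+\zeta^2=2\Bigl\|\sum_ic_i\phi(x_i)\Bigr\|^2+\zeta^2.
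\]
By homogeneity we may assume that $\|g\|_\cH=1$. The Cauchy--Schwarz inequality then gives $\sum_ic_ig(x_i)\le\|G\|_{L_2(q)}\le2\|\sum_ic_i\phi(x_i)\|+\zeta$. By the minimax theorem,
\[
\min_{\|w\|\le2}\max_i\bigl|g(x_i)-w^\top\phi(x_i)\bigr|=\max_{\|c\|_1\le1}\Bigl\{\sum_ic_ig(x_i)-2\Bigl\|\sum_ic_i\phi(x_i)\Bigr\|\Bigr\}\le\zeta.
\]
Thus the compact sets $\{w:\|w\|\le2,\ |g(x)-w^\top\phi(x)|\le\zeta\}$, indexed by $x\in\cS\times\cA$, have the finite intersection property. They therefore have a common point.
\end{proof}

\subsection{Proof of Proposition \ref{prop:relu}}\label{pf:relu}
\begin{proof}
(a) Let $\|\theta\|\le B$ and $t>0$. By positive homogeneity in $x$, it suffices to bound the linearization error for $\|x\|=1$. Neuron $l$ contributes to this error only if $|[W_0]_l^\top x|\le\|[\theta]_l\|$, and then it contributes at most $m^{-1/2}\|[\theta]_l\|$. We treat the neurons with $\|[\theta]_l\|>t$ separately and apply the Cauchy--Schwarz inequality to the others. This gives
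\[
\bigl|u_{W_0+\theta}(x)-\theta^\top\phi(x)\bigr|\le\frac{B^2}{t\sqrt m}+B\Bigl(\frac1m\sum_{l=1}^m\ind\bigl\{|[W_0]_l^\top x|\le t\bigr\}\Bigr)^{1/2}.
\]
Each slab $\{w:|w^\top x|\le t\}$ has $q$-measure at most $t\sqrt d$, and slabs have VC dimension $\cO(d)$. The expected supremum over $x$ of the last average is therefore at most $t\sqrt d+C\sqrt{d/m}$. With $t=(B^2/(m\sqrt d))^{1/3}$, the supremum $\Lambda$ of the left-hand side over $x$ and $\theta$ satisfies
\[
\EE[\Lambda]\le2B^{4/3}(d/m)^{1/6}+CB(d/m)^{1/4}.
\]
The claim follows from $\DD_{\cR_B}\le HB\,\DD_\cR+2H\Lambda$.

(b) Call a state $s$ regular if none of the nonzero vectors among $(s,a)$ and $o(s,a)$, $a\in\cA$, is orthogonal to any $[W_0]_l$. A fixed state is regular almost surely. By Fubini's theorem, for almost every $W_0$ the irregular states form a null set for $\rho$ and for the dominating measure. Hence every policy almost surely visits only regular states.

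Let $x$ be an input that comes from a regular state, and let $\theta$ be any parameter. For all large $\kappa$, the network $\kappa\,u_{W_0+\theta/\kappa}(x)$ equals $\theta^\top\phi(x)$, and its gradient in $\theta$ equals $\phi(x)$. A run of Algorithm \ref{alg} almost surely evaluates only finitely many pairs $(x,\theta)$. If both versions use the same random numbers, they therefore produce the same parameters for all large $\kappa$. The two output policies then agree at each regular state for all large $\kappa$. Coupling one episode, which is almost surely finite, shows that $\nu_{\hat\pi^\kappa}\to\nu_{\hat\pi}$ in total variation. Since $\DD_\cR\le2$, dominated convergence completes the proof.
\end{proof}

\section{Neural Temporal Difference}
\subsection{Proof of Proposition \ref{prop:td}}\label{pf:td}
\begin{proof}
All expectations in this proof are $\EE_k$. Write $\phi_j=\phi(s_j,a_j)$, $y_j=\gamma V_k(s_j')$, and $\Sigma=\EE[\phi_j\phi_j^\top]\preceq I$. The samples are independent and identically distributed, and $\EE[y_j\,|\,s_j,a_j]=g_k(s_j,a_j)$. By \eqref{eq:X},
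\begin{align}\label{eq:Sigma}
\Sigma=\EE_{\nu_k}\bigl[S(z)/|\cA(z)|\bigr]\succeq\Gamma_k/K.
\end{align}
Assumption \ref{asp} and \eqref{eq:bounded} give $\|g_k\|_\cH\le\bar B$. On $\cE$ we can thus write $g_k=w^\top\phi+\xi$ with $\|w\|\le2\bar B$ and $\|\xi\|_\infty\le\bar B\zeta$.

\vskip4pt
\noindent{\bf The mean.} Let $\bar\omega(j)=\EE[\omega(j)]$ and $e(j)=\bar\omega(j)-w$. For every vector $v$ we have $|v^\top\EE[\xi\phi]|\le\bar B\zeta\|\Sigma^{1/2}v\|$. Hence $\EE[\xi\phi]=\Sigma^{1/2}\chi$ for some $\chi$ with $\|\chi\|\le\bar B\zeta$. Taking expectations in \eqref{eq:td} gives $e(j)=(I-\alpha\Sigma)e(j-1)+\alpha\Sigma^{1/2}\chi$, and so
\[
e(j)=-(I-\alpha\Sigma)^jw+\alpha\sum_{i<j}(I-\alpha\Sigma)^i\Sigma^{1/2}\chi.
\]
For a positive eigenvalue $\lambda$ of $\Sigma$ and $t=\alpha j\lambda$, we have
\[
(1+t)(1-\alpha\lambda)^{2j}\le1,\qquad(1+t)\frac{(1-(1-\alpha\lambda)^j)^2}\lambda\le\frac{(1+t)\min\{1,t\}^2}{\lambda}\le2\alpha j.
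\]
On the kernel of $\Sigma$, the first term of $e(j)$ acts as minus the identity and the second vanishes. It follows that, for all $j\le N$,
\begin{align}\label{eq:mean}
\bigl\|(I+\alpha j\Sigma)^{1/2}e(j)\bigr\|\le2\bar B+\sqrt{2\alpha j}\,\bar B\zeta\le4\bar B.
\end{align}
Set $e_k=e(N)$. Since $n\Gamma_k\preceq\alpha N\Sigma$ by \eqref{eq:Sigma}, the first claim follows.

\vskip4pt
\noindent{\bf The fluctuation.} Fix $x\in\cS\times\cA$ and let $Z=(\omega(N)-\bar\omega(N))^\top\phi(x)$. Let $\delta_j=y_j-\bar\omega(j-1)^\top\phi_j$. By \eqref{eq:mean}, $|\delta_j|\le2H+6\bar B\le R/2$. Subtracting from \eqref{eq:td} its expectation gives
\[
\omega(j)-\bar\omega(j)=(I-\alpha\phi_j\phi_j^\top)\bigl(\omega(j-1)-\bar\omega(j-1)\bigr)+\alpha\bigl(\delta_j\phi_j-\EE[\delta_j\phi_j]\bigr).
\]
Define $v_N=\phi(x)$, $v_{j-1}=(I-\alpha\phi_j\phi_j^\top)v_j$, and $Y_j=\alpha\delta_j\phi_j^\top v_j$. The vector $v_j$ depends only on the samples with index larger than $j$. Let $\bar Y_j$ be the conditional mean of $Y_j$ given those samples. Unrolling the recursion gives $Z=\sum_j(Y_j-\bar Y_j)$. Moreover $\|v_{j-1}\|^2\le\|v_j\|^2-\alpha(\phi_j^\top v_j)^2$, so that, deterministically,
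\[
|Y_j|\le\frac{\alpha R}2=\frac1{2R\iota},\qquad\sum_jY_j^2\le\frac{\alpha R^2}4=\frac1{4\iota}.
\]
Let $\lambda=\pm2\iota$, so that $|\lambda Y_j|\le1/2$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, the conditional mean of $\exp(\lambda Y_j-\lambda^2Y_j^2)$ is at most $\exp(\lambda\bar Y_j)$. Integrating out the samples in the order $j=1,\dots,N$ gives $\EE[\exp(\lambda Z-\lambda^2\sum_jY_j^2)]\le1$. Thus $\EE[e^{\pm2\iota Z}]\le e^\iota$, and
\[
\EE\bigl[(|Z|-1)_+\bigr]\le\frac1{2\iota}\,\EE\bigl[e^{2\iota(|Z|-1)}\bigr]\le e^{-\iota}\le1/N.
\]

\noindent{\bf The clipping.} Let $\epsilon=|\bar\omega(N)^\top\phi(x)-g_k(x)|$, which is at most $|e_k^\top\phi(x)|+\bar B\zeta$. By \eqref{eq:bounded}, $g_k(x)$ lies at distance at least $1$ inside the clipping interval. Clipping therefore moves $\omega(N)^\top\phi(x)$ by at most $\epsilon+(|Z|-1)_+$. We conclude that $|\EE[\hat g_k(x)]-g_k(x)|\le2\epsilon+1/N$. As $\zeta\le N^{-1/2}$, this proves the second claim.
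\end{proof}

\section{Proofs of Auxiliary Results}
\subsection{Proof of Proposition \ref{prop:single}}\label{pf:single}
We use Corollary 1 of \citet{foster}, which states the following. Let $G$ be a convex and $L$-smooth function that attains its minimum, with $G(0)-\min G\le\Delta$. Suppose that unbiased stochastic gradients of variance at most $\sigma^2$ are available. Then recursive regularization returns $\hat\theta$ with $\EE\|\nabla G(\hat\theta)\|\le\delta$ after $\tO(\sqrt{L\Delta}/\delta+\sigma^2/\delta^2)$ gradient evaluations.

\begin{proof}
We condition on the initialization and on $\pi$. Let $F(\theta)=\EE_{\nu_\pi}[-\log\pi_\theta(a|s)]$ and $\lambda=\delta^2/(2\log|\cA|)\le1$. Then $G=F+\lambda\|\cdot\|^2/2$ is the objective \eqref{eq:F}. Since $\|\psi\|^2\le2$, $G\ge0$, and $G(0)=\log|\cA|$, the cited result applies with $L=3$, $\Delta=\log|\cA|$, and $\sigma^2=8\delta$. This gives the stated numbers of steps and samples.

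The minimizer $\theta^*$ of $G$ satisfies $\lambda\|\theta^*\|^2/2\le\log|\cA|$, that is, $\lambda\|\theta^*\|\le\delta$. Strong convexity gives $\lambda\|\hat\theta-\theta^*\|\le\|\nabla G(\hat\theta)\|$. Hence $\EE\|\nabla F(\hat\theta)\|\le3\delta$.

Fix $r_\beta\in\cR$. Let $V(s)=\EE_{\hat\pi}[\sum_t\gamma^tr_\beta(s_t,a_t)\,|\,s_0=s]$ and $Q=r_\beta+\gamma PV$. Then $\|V\|_\infty\le H$ and $V(s)=\sum_a\hat\pi(a|s)Q(s,a)$. On $\cE$, Assumption \ref{asp} yields a vector $v$ with $\|v\|\le1+2HB_P\le3HB_P$ and $\|Q-v^\top\psi\|_\infty\le HB_P\zeta$. We also have
\[
-\nabla F(\hat\theta)=\EE_{\nu_\pi}\Bigl[\psi(s,a)-\sum_{a'}\hat\pi(a'|s)\psi(s,a')\Bigr].
\]
By \eqref{eq:flow} and $J(\hat\pi;r_\beta)=(1-\gamma)\EE_\rho[V]$, it follows that
\[
J(\pi;r_\beta)-J(\hat\pi;r_\beta)=\EE_{\nu_\pi}[Q-V]\le3HB_P\|\nabla F(\hat\theta)\|+2HB_P\zeta.
\]
The right-hand side does not depend on $\beta$, so it bounds $\DD_\cR(\pi,\hat\pi)$. The complement of $\cE$ adds at most $2/m\le2\zeta$ to the expectation.
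\end{proof}

\subsection{Proof of Lemma \ref{lem:reward}}\label{pf:reward}
\begin{proof}
Let $\mu_\rE=\mu_{\pi_\rE}$, $\hat\mu_\rE=\hat\EE_\rE[\phi(z)]$, and $G_k=\hat\mu_\rE-\hat\mu_k$. Then $\|G_k\|\le2$. For $\|\beta\|\le1$, the update \eqref{eq:actor} gives
\[
(\beta-\beta_k)^\top G_k\le\sqrt T\bigl(\|\beta_k-\beta\|^2-\|\beta_{k+1}-\beta\|^2\bigr)+1/\sqrt T.
\]
Summing over $k$ and maximizing over $\beta$, we obtain $\|\sum_kG_k\|\le\sum_k\beta_k^\top G_k+2\sqrt T$. On both sides we substitute
\[
G_k=(\mu_\rE-\mu_k)+(\hat\mu_\rE-\mu_\rE)-(\hat\mu_k-\mu_k).
\]
The middle term has expected norm at most $T_\rE^{-1/2}$. The last term is a martingale difference with second moment at most $1$. Hence $\EE[\beta_k^\top(\hat\mu_k-\mu_k)]=0$ and $\EE\|\sum_k(\hat\mu_k-\mu_k)\|\le\sqrt T$. Therefore
\[
\EE\Bigl\|\sum_k(\mu_\rE-\mu_k)\Bigr\|\le\sum_k\EE\bigl[\beta_k^\top(\mu_\rE-\mu_k)\bigr]+3\sqrt T+2T/\sqrt{T_\rE}.
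\]
Dividing by $T$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:actor}}\label{pf:actor}
\begin{proof}
The argument follows \citet{moulin23}. At a fixed state, $\eta Q_{k+1}$ equals $\log(\pi_{k+1}/\pi_k)$ up to an additive constant. Hence
\[
\eta\sum_aQ_{k+1}\,(\pi_\rE-\pi_{k+1})=\kl(\pi_\rE\|\pi_k)-\kl(\pi_\rE\|\pi_{k+1})-\kl(\pi_{k+1}\|\pi_k).
\]
We sum over $k$ and integrate against $d_\rE$. Since $\pi_0$ is uniform and $V_0=0$,
\[
\sum_k\EE_{\nu_\rE}[Q_{k+1}-V_k]=\sum_k\EE_{\nu_\rE}[Q_{k+1}-V_{k+1}]+\EE_{d_\rE}[V_T]\le\frac{\log|\cA|}\eta+2H.
\]
At every state, Pinsker's inequality gives
\[
\|\pi_{k+1}-\pi_k\|_1^2\le\kl(\pi_{k+1}\|\pi_k)+\kl(\pi_k\|\pi_{k+1})=\eta\sum_aQ_{k+1}\,(\pi_{k+1}-\pi_k).
\]
Thus $\|\pi_{k+1}-\pi_k\|_1\le2\eta H$. The relation $d_\pi=(1-\gamma)\rho+\gamma\int P(\cdot|x)\,\rd\nu_\pi(x)$ then gives $\|\nu_{k+1}-\nu_k\|_1\le\gamma\|\nu_{k+1}-\nu_k\|_1+2\eta H$, so that $\|\nu_{k+1}-\nu_k\|_1\le2\eta H^2$. As $Q_0=0$,
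\[
\sum_k\EE_{\nu_k}[Q_k-Q_{k+1}]=\sum_k\bigl(\EE_{\nu_{k+1}}[Q_{k+1}]-\EE_{\nu_k}[Q_{k+1}]\bigr)-\EE_{\nu_T}[Q_T]\le4\eta H^3T+2H.
\]
It remains to add the two bounds and insert $\eta$ from \eqref{eq:par}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}\label{pf:conc}
\begin{proof}
For the first claim, condition on $\pi_k$ and the initialization. For $z\sim\nu_k$, the matrix
\[
(I+n\Gamma_k)^{-1/2}\bigl(I+nX(z)\bigr)(I+n\Gamma_k)^{-1/2}
\]
is positive semidefinite, has mean $I$, and has norm at most $1+n\le2n$. By the matrix Chernoff inequality \citep[Theorem 1.1]{tropp}, the average of $N$ independent copies has an eigenvalue outside $[1/2,3/2]$ with probability at most $2md\exp(-N/(20n))$. Since $N/n=KR^2\iota\ge20\iota$, this is at most $1/N$.

For the second claim we construct a cover from a mistake bound, as in \citet{tzhang}, using matrix multiplicative weights as in \citet{aaronson}. Fix the matrices $X_i=X(z_i^\rE)$ and $\epsilon\in(0,1]$. We claim that the vectors $(\sqrt{\langle U,X_i\rangle})_{i\le T_\rE}$, for $U\succeq0$ with $\tr U\le1$, have an $\epsilon$-cover in the supremum norm whose logarithmic size is at most
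\begin{align}\label{eq:cover}
\epsilon^{-2}\log(md+1)\log(2T_\rE+1).
\end{align}
After adding one coordinate on which all $X_i$ vanish, we may assume that $\tr U=1$. Start from $Y=I/(md+1)$. Suppose that for some $i$ the numbers $u=\langle U,X_i\rangle$ and $y=\langle Y,X_i\rangle$ satisfy $|\sqrt u-\sqrt y|>\epsilon$. Then $y>0$, because $Y$ is positive definite and $X_i\ne0$. Define $y'>0$ by $\sqrt{y'}=\sqrt y\pm\epsilon$, with the sign of $u-y$, and let $t=\log(y'/y)$. Replace $Y$ by
\[
\exp(\log Y+tX_i)\big/\tr\exp(\log Y+tX_i).
\]
The Golden--Thompson inequality and the bound $e^{tX_i}\preceq I+(e^t-1)X_i$ show that the denominator is at most $1+y'-y$. Also $tu\ge ty'$ for either sign. The relative entropy $\tr(U(\log U-\log Y))$ therefore decreases by at least
\[
tu-(y'-y)\ge y'\log(y'/y)-y'+y\ge\bigl(\sqrt{y'}-\sqrt y\bigr)^2=\epsilon^2.
\]
Here the second inequality uses $\log\sqrt{y/y'}\le\sqrt{y/y'}-1$. The relative entropy is nonnegative and starts at no more than $\log(md+1)$. The process thus stops within $\epsilon^{-2}\log(md+1)$ steps, at a matrix $Y$ that is $\epsilon$-accurate for every $i$. This matrix is determined by the sequence of indices and signs, which proves \eqref{eq:cover}.

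On $[0,R]^2$, the map $(f,f')\mapsto(f'-f)/(1+f)$ is $2R$-Lipschitz in the supremum norm. On the demonstrations, the class $\{h_{U,U'}\}$ therefore has a $2R^2\epsilon$-cover of logarithmic size at most $C\iota^2/\epsilon^2$. Symmetrization and Dudley's entropy bound give
\[
\EE[\Xi]\le\frac{CR^2}{\sqrt{T_\rE}}\Bigl(1+\int_{T_\rE^{-1/2}}^1\frac\iota\epsilon\,\rd\epsilon\Bigr)\le\frac{CR^2\iota^2}{\sqrt{T_\rE}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{pf:lower}
\begin{proof}
Let $\delta=16\eps/(\gamma(1-\gamma))$, which is at most $1/4$ when $c$ is small. Let $\ell=2\lceil\log_2(K+\delta^{-2}+2)\rceil$ and $d=\ell+1$. The states are the vectors $(1/\sqrt2,\ \sigma/\sqrt{2\ell})$ with $\sigma\in\{\pm1\}^{\ell/2}$. The actions are $K$ of the vectors $\sigma/\sqrt{2\ell}$. Let $s_\pm$ and $a_\pm$ correspond to $\sigma=\pm(1,\dots,1)$, and include $a_\pm$ among the actions. Every pair $(s,a)$ is a unit vector, and $\|s_+-s_-\|=1$. Two pairs at Hamming distance $h$ have inner product $1-h/\ell$.

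\vskip4pt
\noindent{\bf Norms.} For unit vectors $x,x'$ with inner product $t$,
\[
\int\vartheta(x;w)^\top\vartheta(x';w)\,\rd q(w)=\frac t4+\frac{t\arcsin t}{2\pi}=\sum_{j\ge1}\lambda_jt^j,
\]
where all $\lambda_j\ge0$, and $\lambda_j\ge j^{-3/2}/C$ for even $j$. Each matrix $((x^\top x')^j)_{x,x'\in\cS\times\cA}$ is positive semidefinite with unit diagonal. For $j\ge\ell^2$, its off-diagonal row sums are at most $(1+e^{-j/\ell})^\ell-1\le1/2$. The Gram matrix $\mathbf G$ of the kernel therefore has smallest eigenvalue at least $\frac12\sum_{j\ge\ell^2}\lambda_j\ge c_1/\ell$, for an absolute constant $c_1\in(0,1]$. Hence every $g:\cS\times\cA\to\RR$ satisfies
\begin{align}\label{eq:interp}
\|g\|_\cH^2=g^\top\mathbf G^{-1}g\le\frac\ell{c_1}\sum_xg(x)^2.
\end{align}
A linear function $x^\top v$ is represented by the constant $2v$, so its norm is at most $2\|v\|$. In particular $\|1\|_\cH\le2\sqrt2$.

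All our kernels have the form $P(s_\pm|x)=1/2\pm g(x)$ with $\|g\|_\cH\le2$. For $\|V\|_\infty\le1$ we then have
\[
\|PV\|_\cH\le\sqrt2\,|V(s_+)+V(s_-)|+2\,|V(s_+)-V(s_-)|\le4,
\]
so Assumption \ref{asp} holds with $B_P=4$.

The linear map $\theta\mapsto m^{-1/2}\sum_lb_l[\theta]_l$ is a contraction, and it sends $\phi(z)$ to a random vector with mean $z/2$. By Jensen's inequality, any two fixed distributions $\nu,\nu'$ of observations satisfy
\begin{align}\label{eq:sep}
\EE\bigl\|\EE_\nu[\phi(z)]-\EE_{\nu'}[\phi(z)]\bigr\|\ge\tfrac12\bigl\|\EE_\nu[z]-\EE_{\nu'}[z]\bigr\|,
\end{align}
where the outer expectation is over the initialization.

\vskip4pt
\noindent{\bf Part (a).} Let $\rho$ be a point mass and $g(s,a)=2a_+^\top a$. As $\|a_+\|=1/2$, we have $|g|\le1/2$ and $\|g\|_\cH\le2$, and the action $a_\pm$ leads surely to $s_\pm$. Let the expert $\pi_\pm$ play $a_+$ with probability $1/2\pm\delta$ and $a_-$ otherwise. The masses that $d_{\pi_+}$ and $d_{\pi_-}$ put on $s_+$ differ by $2\gamma\delta$. An observation contains the state, so \eqref{eq:sep} gives $\EE\|\mu_{\pi_+}-\mu_{\pi_-}\|\ge\gamma\delta$.

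A demonstration is a function of two of the expert's coin tosses and of independent randomness. The KL divergence between its two possible laws is therefore at most $32\delta^2$. If $T_\rE\le1/(64\delta^2)$, the two laws of the data set are within total variation distance $1/2$. For each initialization, the triangle inequality now shows that the learner's expected errors against the two experts sum to at least $\|\mu_{\pi_+}-\mu_{\pi_-}\|/2$. Averaging over the initialization, one of the two errors is at least $\gamma\delta/4>\eps$.

\vskip4pt
\noindent{\bf Part (b).} Let $M=\lfloor c_1/(\ell\delta^2)\rfloor$, which is at least $1$ when $c$ is small. Let $\rho$ be uniform on $M$ states $s^1,\dots,s^M$ other than $s_\pm$. Draw $a^1,\dots,a^M$ independently and uniformly from $\cA$. Let $g=\delta$ at the pairs $(s^i,a^i)$ and $g=0$ elsewhere. Then $\|g\|_\cH\le1$ by \eqref{eq:interp}. The expert plays $a^i$ at $s^i$. The law of its states does not depend on $(a^i)_{i\le M}$, so the demonstrations carry no information.

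For a policy $\pi$, let $\mathrm{err}(\pi)$ be the probability that its first action differs from the expert's. The measures $d_\rE$ and $d_\pi$ differ only by a mass $\gamma(1-\gamma)\delta\,\mathrm{err}(\pi)$, which is moved from $s_+$ to $s_-$. Thus
\begin{align}\label{eq:gap}
\DD_\cR(\pi_\rE,\pi)=16\eps\cdot\mathrm{err}(\pi)\cdot\|\phi(s_+,0)-\phi(s_-,0)\|.
\end{align}
An episode contains one transition from the states $s^i$, and the other transitions are uninformative. It therefore suffices to consider a learner that makes at most $N_0=MK/(1024\delta^2)$ adaptive queries at these states.

We use the change of measure of \citet{auer}. Fix $i$, the initialization, and all $a^{i'}$ with $i'\ne i$. Let $n_0=\lfloor K/(128\delta^2)\rfloor$, and abort the learner just before it would make query number $n_0+1$ at $s^i$. Let $F_a$ be the event that the learner is not aborted and that a first action drawn from its output at $s^i$ equals $a$. Let $\PP_a$ be the law of this experiment when $a^i=a$, and let $\PP_0$ be its law when $g(s^i,\cdot)=0$. The KL divergence from a fair coin to a coin of bias $1/2+\delta$ is at most $4\delta^2$. The chain rule thus gives $\sum_a\kl(\PP_0\|\PP_a)\le4\delta^2n_0$. The events $F_a$ are disjoint, so the inequalities of Pinsker and Jensen yield
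\[
\frac1K\sum_a\PP_a(F_a)\le\frac1K+\sqrt{\frac{2\delta^2n_0}K}\le\frac58.
\]
In any run, at most $N_0/(n_0+1)\le M/8$ of the states $s^i$ receive more than $n_0$ queries. Averaging over $i$, we find that $\mathrm{err}(\hat\pi)$ has conditional expectation at least $1-5/8-1/8=1/4$ given the initialization. By \eqref{eq:sep}, the last factor of \eqref{eq:gap} has expectation at least $1/2$. Hence $\EE[\DD_\cR(\pi_\rE,\hat\pi)]\ge2\eps$ on average over $(a^i)_{i\le M}$, and so for at least one choice of these actions. Finally, $N_0\ge c_1K/(2048\,\ell\delta^4)\ge cK\eps^{-4}/\log(K/\eps)$ when $c$ is small.
\end{proof}

\end{document}
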